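# How Many Variables Does Variance-Regularized MMD Need? A Phase Transition for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Dey and Xie select variables for a two-sample test by maximizing the squared maximum mean discrepancy (MMD), minus $\lambda$ times a variance, over Gaussian kernels on at most $d$ variables. We ask how large $d$ must be to retain a $1-\eta$ fraction of the optimum over all variables, when that optimum is at least $\varepsilon$. For data in $[-R,R]^D$ and bandwidth $\sigma$, the answer changes abruptly at $\lambda^*=1/(4(1-e^{-2R^2/\sigma^2}))$. Above $\lambda^*$ it is $\Theta(1/(\eta\varepsilon))$. At and below $\lambda^*$ it lies between $L^{11/4}/\eta$ and $L^3/\eta$, up to constants, where $L=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. If $\lambda<\lambda^*$ and the bandwidth may shrink by any fixed percentage, it drops to $\Theta(L^2/\eta)$. No bound depends on $D$. We also obtain a quasi-polynomial-time approximation scheme for the empirical selection problem.

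## 1. Introduction

A kernel two-sample test compares distributions $\mu$ and $\nu$ on $\mathbb R^D$ through their MMD [7]. When $D$ is large, one also wants to know which variables carry the difference. Wang, Dey and Xie [15] choose them by maximizing a variance-regularized MMD over kernels indexed by unit vectors with at most $d$ nonzero entries. For the Gaussian kernel they give a heuristic algorithm and a sample size bound that grows with $d$.

The budget $d$ is an input to their method. We ask how large it has to be before further variables stop improving the objective. We make no sparsity assumption, so $\mu$ and $\nu$ may differ in every coordinate. Random sampling of coordinates loses an additive $O(1/d)$. This says little in testing, where a squared MMD of order $1/n$ is already detectable from $n$ samples. We therefore study the relative loss.

Our results are the following.

- We find the value $\lambda^*$ of the regularizer at which the required number of variables jumps from polylogarithmic to linear in $1/\varepsilon$ (Theorem 1).
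- Below $\lambda^*$, we show that the unit-norm constraint matters. With it, at least order $L^{11/4}$ variables are needed. With a small fixed slack in it, order $L^2$ are necessary and sufficient (Theorem 2).
- We give an approximation scheme for the Gaussian-kernel problem of [15] whose running time is quasi-polynomial, uniformly in $d$ (Theorem 3).

**Notations.** Let $\Delta=\{w\in\mathbb R_+^D:\|w\|_1=1\}$, with vertices $e_s$ and center $\bar w$. The number of nonzero entries of $w$ is $\|w\|_0$. For a function $P$ on $\mathbb R^D$ and $w\in\mathbb R^D_+$, put $\|P\|_w=(\mathbb E|P(\omega)|^2)^{1/2}$ with $\omega\sim\mathcal N(0,\operatorname{diag}w)$. For a polynomial $Q$, put $\|Q\|=\max_{[-1,1]^D}|Q|$. Positive constants $c,C$ may depend on $R/\sigma$, $\lambda$ and the slack $\delta$, but not on $D,\varepsilon,\eta,\mu,\nu$.

### Related work

**Variable selection with MMD.** Sutherland et al. [14] learn coordinate weights by maximizing the ratio of the squared MMD to its standard deviation, and Liu et al. [10] prove uniform convergence for such criteria. Mitsuzawa et al. [11] add an $\ell_1$ penalty and characterize the discriminating variables. These works and [15] do not bound what is lost by limiting the number of variables.

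**Sparse approximation on the simplex.** Sampling coordinates is Maurey's empirical method [13]. For polynomials of degree $N$, de Klerk, Laurent and Parrilo [5] bound its error relative to the range of the polynomial; see also [6]. Their constant contains $\binom{2N-1}{N}N^N$, and the recent framework of Bernasconi et al. [1] also has dependence $N^{O(N)}$. Our objective needs degree $N\asymp L$, so these bounds give a power of $1/\varepsilon$. Our cubic bound instead uses the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [2], with the interpolation inequality of [3].

**Sketching the Gaussian kernel.** Phillips and Tai [12] preserve the Gaussian MMD up to relative error plus a small additive term, by truncating the kernel's Taylor series at a degree of the same order $L$. Their sketches combine all the coordinates, so they do not select variables.

## 2. Background

As in [15], the data lie in $[-R,R]^D$ and the kernel is
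$$K_z(x,y)=\exp\Big(-\frac{\sum_s z_s^2(x_s-y_s)^2}{2\sigma^2}\Big),\qquad \|z\|_2=1,\quad\|z\|_0\le d.$$
Rescale so that $\sigma=1$ and the data lie in $\Omega=[-r,r]^D$, where $r=R/\sigma$. Put $w_s=z_s^2$ and $t_s(x,y)=(x_s-y_s)^2/2$. The kernel becomes $G_w(x,y)=e^{-\langle w,t(x,y)\rangle}$ with $w\in\Delta$. A general $w\in\mathbb R_+^D$ corresponds to the bandwidth $\sigma/\|w\|_1^{1/2}$.

**Definition 1 (Variance-Regularized MMD).** Let $\rho=\mu-\nu$ and $\hat\rho(\omega)=\int e^{i\langle\omega,x\rangle}d\rho(x)$. Let $f_w(x)=\int G_w(x,y)\,d\rho(y)$ be the witness function. Define
$$M(w)=\iint G_w\,d\rho\,d\rho=\|\hat\rho\|_w^2,\qquad V(w)=4\operatorname{Var}_\mu f_w+4\operatorname{Var}_\nu f_w,\qquad F=M-\lambda V.$$

Here $M$ is the squared MMD and $V$ is the asymptotic variance of its estimator. The function $F$ is the large-sample limit of the empirical objective of [15],
$$\widehat F(w)=\frac{\sum_{i\ne j}H_{ij}}{n(n-1)}-\lambda\Big[\frac4{n^3}\sum_i\Big(\sum_jH_{ij}\Big)^2-\frac4{n^4}\Big(\sum_{i,j}H_{ij}\Big)^2\Big],$$
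where $H_{ij}=G_w(x_i,x_j)+G_w(y_i,y_j)-G_w(x_i,y_j)-G_w(y_i,x_j)$.

We can write $V(w)=\int f_w(x)f_w(x')\,d\pi(x,x')$, where the signed measure $\pi$ has total variation at most 16 and does not depend on $w$. Expanding the products shows that both $F$ and $\widehat F$ have the form
$$\Phi(w)=\int_{[0,T]^D}e^{-\langle w,t\rangle}\,d\kappa(t),\qquad T=4r^2,\qquad \|\kappa\|_{TV}\le\Gamma:=4+128\lambda.\tag{1}$$

## 3. Formulation

### 3.1 The number of variables needed

For $\delta\ge0$, define
$$\mathrm{OPT}=\max_{w\in\Delta}F(w),\qquad \mathrm{OPT}_{d,\delta}=\max\{F(w):w\ge0,\ \|w\|_0\le d,\ 1\le\|w\|_1\le1+\delta\}.$$
The case $\delta=0$ is the problem of [15]. A positive $\delta$ lets the bandwidth shrink by a factor of up to $\sqrt{1+\delta}$.

**Definition 2 (Required Budget).** Let $d_\delta(\varepsilon,\eta)$ be the least $d$ such that $\mathrm{OPT}_{d,\delta}\ge(1-\eta)\mathrm{OPT}$ for every $D$ and all $\mu,\nu$ on $\Omega$ with $\mathrm{OPT}\ge\varepsilon$.

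Throughout,
$$L=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad \gamma=1-e^{-2r^2},\qquad\lambda^*=\frac1{4\gamma}.$$

**Theorem 1 (Phase Transition).** *Fix $r>0$ and $\lambda\ge0$. For each $\eta\in(0,1/2]$, the following hold for all sufficiently small $\varepsilon$.*

(I) *If $\lambda\le\lambda^*$, then $\;cL^{11/4}/\eta\le d_0(\varepsilon,\eta)\le CL^3/\eta$.*

(II) *If $\lambda>\lambda^*$, then $\;c/(\eta\varepsilon)\le d_0(\varepsilon,\eta)\le C/(\eta\varepsilon)$.*

**Theorem 2 (Adjustable Bandwidth).** *Fix $r>0$, $0\le\lambda<\lambda^*$ and $\delta\in(0,1]$. For each $\eta\in(0,1/2]$ and all sufficiently small $\varepsilon$,*
$$cL^2/\eta\le d_\delta(\varepsilon,\eta)\le CL^2/\eta.$$

Both theorems include the unregularized MMD, $\lambda=0$. The statistical theory in [15] takes $\lambda<1/8$ for this kernel, which is always below $\lambda^*$. Its cross-validation grid runs from $0.1$ to $5$ and can cross the threshold. For instance, $\lambda^*\approx0.29$ when $R=\sigma$.

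### 3.2 Origin of the threshold

**Proposition 1 (Variance Bound).** *For all $w\ge0$, $V(w)\le4(1-e^{-2r^2\|w\|_1})M(w)$. In particular, $F\ge0$ on $\Delta$ when $\lambda\le\lambda^*$.*

So for $\lambda\le\lambda^*$, a small optimum forces $F$ to be small on the whole simplex. Above $\lambda^*$, the two terms of $F$ can cancel.

**Example 1 (Many variables above the threshold).** Let $\lambda>\lambda^*$. Put $\theta=\lambda^*/\lambda$, $\alpha=\theta(1-\theta)$ and $p=\theta+\alpha^2-u$, where $0<u\le\alpha^2$. Then $\alpha<p$ and $1-p\ge1-\theta-\alpha^2>0$.

Let $\mu$ put mass $(p\pm\alpha)/2$ at the points $\pm r\mathbf 1$, and spread the remaining mass $1-p$ uniformly over $\{\pm r\}^D$. Let $\nu$ be the reflection of $\mu$ through the origin. For $w\in\Delta$ and $x\in\{\pm r\}^D$,
$$M(w)=2\alpha^2\gamma,\qquad f_w(x)=2\alpha e^{-r^2}\sinh(r\langle w,x\rangle),\qquad f_w(\pm r\mathbf 1)=\pm\alpha\gamma.$$
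Let $\alpha^2q(w)$ be the mean of $f_w^2$ over $\{\pm r\}^D$. Since $r^2|y|\le|\sinh(r^2y)|\le|y|\sinh r^2$ for $|y|\le1$, we have $q(w)\asymp\|w\|_2^2$. Moreover,
$$V(w)=8\alpha^2\big[(p-\alpha^2)\gamma^2+(1-p)q(w)\big],\qquad F(w)=8\lambda\alpha^2\big[\gamma^2u-(1-p)q(w)\big].$$
For small $\varepsilon$, choose $u$ with $8\lambda\alpha^2\gamma^2u=2\varepsilon$. Then
$$\mathrm{OPT}\ge2\varepsilon-C/D,\qquad\mathrm{OPT}_{d,0}\le2\varepsilon-c/d.\tag{2}$$

## 4. Algorithm

Given $w\in\Delta$, draw $s_1,\dots,s_k$ independently from $w$ and put $\hat w_k=k^{-1}\sum_ie_{s_i}$. All our upper bounds come from estimating the bias of this sample.

### 4.1 Sampling at a fixed bandwidth

**Proposition 2 (Sampling Error).** *Let $\Phi$ have the form (1) and let $w\in\Delta$. Let $\mathrm{osc}$ be the maximum minus the minimum of $\Phi$ over the points of $\Delta$ supported in $\operatorname{supp}w$. For all integers $k,N\ge1$:*

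(I) $|\Phi(w)-\mathbb E\Phi(\hat w_k)|\le\Gamma T^2/(8k)$.

(II) $|\Phi(w)-\mathbb E\Phi(\hat w_k)|\le C_0\big(\mathrm{osc}\cdot N^3/k+\Gamma T^N/N!\big)$, *where $C_0$ is an absolute constant.*

**Algorithm 1.** The input is the two samples, the budget $d$, and tolerances $\eta,\varepsilon\in(0,1)$.

1. Let $N$ be the least positive integer with $C_0\Gamma T^N/N!\le\varepsilon/2$.
2. Put $k=\lceil C_0N^3/\eta\rceil$ and $m=\lceil2k\Gamma T/\varepsilon\rceil$.
3. Return a maximizer $w^\circ$ of $\widehat F$ over all $w\in\Delta$ with $\|w\|_0\le\min(d,k)$ and $mw\in\mathbb Z^D$.

**Theorem 3 (Approximation Scheme).** *Let $\mathcal W=\{w\in\Delta:\|w\|_0\le d\}$. For every $\lambda\ge0$ and all samples in $\Omega$, Algorithm 1 evaluates $\widehat F$ at most $(Dm)^k$ times, and*
$$\widehat F(w^\circ)\ge(1-\eta)\max_{\mathcal W}\widehat F+\eta\min_{\mathcal W}\widehat F-\varepsilon.$$
*If $\lambda\le\lambda^*$, then also $F(w^\circ)\ge(1-\eta)\mathrm{OPT}_{d,0}-2\max_{\mathcal W}|\widehat F-F|-\varepsilon$.*

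For fixed $r,\lambda,\eta$ and $\varepsilon=1/n$, the number of evaluations is $(nD)^{O((\log n/\log\log n)^3)}$, whatever the value of $d$.

### 4.2 Sampling with an adjustable bandwidth

The next estimate uses the spectral measure of the Gaussian kernel. It replaces $N^3$ by $N^2$, and measures the error against the MMD at nearby bandwidths.

**Proposition 3 (Sharper Sampling Error).** *Let $\delta\in(0,1]$, and let $N\ge2T$ and $k\ge100N^2/\delta^2$ be integers. Put*
$$M^+=\max\{M(v):v\ge0,\ \|v\|_0\le k+N,\ 1\le\|v\|_1\le1+\delta\}.$$
*Then, for every $\lambda\ge0$ and $w\in\Delta$,*
$$|F(w)-\mathbb EF(\hat w_k)|\le\frac{200N^2}{\delta^2k}\Big[(1+16\lambda)M^++\Gamma\Big(\frac{2T}N\Big)^N\Big].$$

The proof expands the bias in powers of $at_se^{-at_s}$, with $a=\delta/(2N)$. A term of order $j$ is then controlled by Gaussian kernels with extra weight at most $2aj$. Terms that could exceed the allowed weight have order above $N$ and are negligible on $\Omega$.

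## 5. Lower Bounds

To construct hard pairs, we design the function $\hat\rho$ first and then find distributions that realize it. The second step is moment matching by duality, a standard device in lower bounds (see, e.g., [9]).

Call an entire function $P$ on $\mathbb C^D$ **$(K,A)$-admissible** if it is real and even on $\mathbb R^D$, $P(0)=0$, and
$$|Q(\partial)P(0)|\le(K\sqrt A)^j\,\|Q\|\quad\text{for every real homogeneous }Q\text{ of degree }j\ge1.$$

**Proposition 4 (Realization).** *Fix $r,\lambda$ and $K\ge1$. There is a constant $C$ such that the following holds for all large $A$, uniformly in $D$. For every $(K,A)$-admissible $P$, there are $\mu,\nu$ on $\Omega$ and a number $\xi\ge A^{-CA}$ with*
$$\big|\xi^{-1}M(w)^{1/2}-\|P\|_w\big|\le e^{-A},\qquad\lambda V(w)\le e^{-A}M(w)$$
*for all $w\ge0$ with $\|w\|_1\le2$.*

**Proposition 5 (Two Constructions).** *There are absolute constants $c,K$ with the following property. Fix $\eta\in(0,1/2]$ and let $A\to\infty$. In each case below, there are a dimension $D$ and a $(K,A)$-admissible $P$ with $\|P\|_{\bar w}\ge1-o(1)$, such that $\|P\|_w\le1-\eta+o(1)$ uniformly over:*

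(I) *all $w\ge0$ with $\|w\|_1\ge1$ and $\|w\|_0\le cA^2/\eta$;*

(II) *all $w\ge0$ with $\|w\|_1=1$ and $\|w\|_0\le cA^{11/4}/\eta$.*

Construction (I) uses products of one-dimensional functions of frequency $\sqrt A$. Construction (II) lets the frequency vary over a complex sector. A Fejér mean of this family behaves on $\Delta$ like a product of much higher frequency, while remaining admissible. This requires $\|w\|_1=1$ exactly, which accounts for the gap between Theorems 1(I) and 2.

## 6. Conclusion

The regularizer decides how many variables the Gaussian-kernel objective can use. Up to $\lambda^*$, polylogarithmically many nearly attain the optimum for every pair of bounded distributions. Beyond $\lambda^*$, the additive sampling bound is optimal.

We have not determined the exponent at a fixed bandwidth, which lies between $11/4$ and $3$. Our results concern the regularized objective, and they do not say that further variables cannot improve the power of the test. Algorithm 1 is a complexity bound, and a practical method with the same guarantee remains to be found.

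---

# Supplementary Material

## A. Proofs of Technical Results in Section 3

**Proof of Proposition 1.** The squared RKHS norm of $f_w$ is $M(w)$. For $x,x'\in\Omega$, the reproducing property gives
$$|f_w(x)-f_w(x')|^2\le M(w)\,(2-2G_w(x,x'))\le2(1-e^{-2r^2\|w\|_1})M(w).$$
A random variable confined to an interval of length $b$ has variance at most $b^2/4$. Apply this under $\mu$ and under $\nu$. □

The next two proofs use Propositions 2–5, which are proved independently in Sections B and C.

**Proof of the upper bounds in Theorems 1 and 2.** Let $w\in\Delta$ attain $\mathrm{OPT}\ge\varepsilon$. For Theorem 1(II), apply Proposition 2(I) with $k=\lceil\Gamma T^2/(8\eta\varepsilon)\rceil$.

For the other two bounds take $N=\lceil2L\rceil$. Then $T^N/N!$ and $(2T/N)^N$ are both $\varepsilon^{2-o(1)}$.

If $\lambda\le\lambda^*$, Proposition 1 gives $\mathrm{osc}\le\mathrm{OPT}$. With $k=\lceil2C_0N^3/\eta\rceil$, Proposition 2(II) yields $\mathbb EF(\hat w_k)\ge(1-\eta)\mathrm{OPT}$ for small $\varepsilon$. This proves the upper bound in Theorem 1(I).

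Now let $\lambda<\lambda^*$. Since $d_\delta$ is nonincreasing in $\delta$, we may decrease $\delta$ until $4\lambda(1-e^{-2r^2(1+\delta)})<1$. Proposition 1 then gives $M^+\le C\,\mathrm{OPT}_{k+N,\delta}$. Also $\mathbb EF(\hat w_k)\le\mathrm{OPT}_{k+N,\delta}$. By Proposition 3, for $k=\lceil C'N^2/\eta\rceil$ with $C'$ large,
$$\mathrm{OPT}\le(1+\eta/2)\,\mathrm{OPT}_{k+N,\delta}+\varepsilon^{2-o(1)}.$$
Hence $\mathrm{OPT}_{k+N,\delta}\ge(1-\eta)\mathrm{OPT}$ for small $\varepsilon$. □

**Proof of the lower bounds in Theorems 1 and 2.** For Theorem 1(II), use (2). If $d\le c/(3\eta\varepsilon)$ and $D$ is large, then $\mathrm{OPT}\ge\varepsilon$ and $\mathrm{OPT}_{d,0}\le(2-3\eta)\varepsilon<(1-\eta)\mathrm{OPT}$.

For the other two bounds, take $A=c_1L$ with $c_1$ so small that Proposition 4 gives $\xi^2\ge A^{-2CA}\ge\sqrt\varepsilon$. Apply that proposition to the function of Proposition 5(II) if $\delta=0$, and of Proposition 5(I) if $0<\delta\le1$. For $d$ in the corresponding range,
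$$\mathrm{OPT}\ge F(\bar w)\ge(1-o(1))\xi^2,\qquad\mathrm{OPT}_{d,\delta}\le\big((1-\eta)^2+o(1)\big)\xi^2.$$
For small $\varepsilon$, it follows that $\mathrm{OPT}\ge\varepsilon$ and $\mathrm{OPT}_{d,\delta}<(1-\eta)\mathrm{OPT}$. □

## B. Proofs of Technical Results in Section 4

We use the following interpolation inequality.

**Lemma 1 ([3, Section 3]).** *There are absolute constants $c\in(0,1)$ and $C$ such that every real polynomial $h$ of degree at most $N$ satisfies $\max_{[0,c/N]}|h|\le C\sup_{j\in\mathbb N}|h(1/j)|$.*

**Proof of Proposition 2.** (I) The variable $\langle\hat w_k,t\rangle$ has mean $\langle w,t\rangle$ and variance at most $T^2/(4k)$. The second derivative of $e^{-y}$ lies in $[0,1]$ for $y\ge0$. Apply Taylor's theorem and integrate against $\kappa$.

(II) The left side is at most $\mathrm{osc}$, so we may assume $k\ge N^3/c$. In (1), replace $e^{-y}$ by its Taylor polynomial of degree $N-1$, and subtract the constant $\Phi(w)$. This gives a polynomial $p$ with
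$$|p(v)-(\Phi(v)-\Phi(w))|\le\epsilon_N:=\Gamma T^N/N!\qquad(v\in\Delta).$$

The moment of multi-index $\alpha$ of a multinomial vector with $j$ trials is a polynomial in $j$ of degree at most $|\alpha|$. Its coefficient of $j^{|\alpha|}$ is $w^\alpha$. Hence $\mathbb Ep(\hat w_j)=h(1/j)$ for all $j\ge1$, where $h$ is a polynomial of degree less than $N$ and $h(0)=p(w)$.

We have $|h(1/j)|\le\mathrm{osc}+\epsilon_N$ for every $j$. Lemma 1 and Markov's inequality for polynomials give $|h'|\le CN^3(\mathrm{osc}+\epsilon_N)$ on $[0,c/N]$. Therefore
$$|\Phi(w)-\mathbb E\Phi(\hat w_k)|\le|h(0)-h(1/k)|+2\epsilon_N\le\frac{CN^3}{k}(\mathrm{osc}+\epsilon_N)+2\epsilon_N.$$
The claim follows because $N^3/k\le1$. □

**Proof of Theorem 3.** Apply Proposition 2(II) to $\widehat F$ and to its maximizer over $\mathcal W$. Some realization of $\hat w_k$ has at most $\min(d,k)$ nonzero entries and value at least
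$$\max_{\mathcal W}\widehat F-\eta\big(\max_{\mathcal W}\widehat F-\min_{\mathcal W}\widehat F\big)-\varepsilon/2.$$
Round its nonzero entries to multiples of $1/m$, preserving their sum. This moves it by at most $k/m$ in $\ell_1$. By (1), $\widehat F$ changes by at most $\Gamma Tk/m\le\varepsilon/2$.

Each grid point is described by $k$ pairs of an index and a value, which gives the count. The last claim follows from $F\ge0$ on $\Delta$. □

**Proof of Proposition 3.** Put $a=\delta/(2N)$ and $p=1/(ak)$. The hypotheses give $p\le1/5$, $25kp^2\le1$ and $eaT\le2T/N\le1$. Define functions of $t\in[0,T]^D$ by
$$Y_s=e^{-t_s/k},\qquad Z_{s,j}=\frac{(at_se^{-at_s})^j}{h_j},\qquad h_j=\frac{\sqrt{2\,(2j)!}}{(2j)^j}\quad(j\ge1).$$

Call a finite product $H$ of these functions a *term*. Its *order* is the sum of the indices $j$ of its $Z$-factors. Its *weight* $v\in\mathbb R_+^D$ is the sum of $e_s/k$ over its factors $Y_s$ and of $aj\,e_s$ over its factors $Z_{s,j}$. Define $v^+$ in the same way, with $2aj$ in place of $aj$. Since $h_j\ge e^{-j}$, a term of order $j$ satisfies
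$$|H|\le(2T/N)^j.\tag{3}$$

*Step 1: with $\kappa$ the measure representing $F$, every term satisfies*
$$\Big|\int H\,d\kappa\Big|\le M(v^+)+16\lambda M(v).\tag{4}$$

Index the factors of $H$ by $l$. Factor $l$ has a coordinate $s_l$, an exponent $j_l$ and a rate $b_l$. Here $(j_l,b_l)=(0,1/k)$ for a $Y$-factor, and $b_l=aj_l$ for a $Z$-factor. For a multi-index $\alpha$, put
$$u_\alpha(t)=\prod_l\frac{(2b_lt_{s_l})^{\alpha_l}e^{-b_lt_{s_l}}}{\sqrt{(2\alpha_l)!}},\qquad\varphi_\alpha(g)=\prod_l\frac{(-1)^{\alpha_l}\mathrm{He}_{2\alpha_l}(g_l)}{\sqrt{(2\alpha_l)!}},$$
where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. Then $H=2^{-m/2}u_{\mathbf j}$, where $\mathbf j=(j_l)$ and $m$ is the number of $Z$-factors.

Let the $g_l$ be independent standard normals, so that the $\varphi_\alpha$ are orthonormal. The vector $\omega=\sum_l\sqrt{b_l}\,g_le_{s_l}$ has law $\mathcal N(0,\operatorname{diag}v)$. From $\mathbb E[\mathrm{He}_j(g_l)e^{i\theta g_l}]=(i\theta)^je^{-\theta^2/2}$ we get
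$$u_\alpha(t(x,y))=\mathbb E\big[\varphi_\alpha(g)e^{i\langle\omega,x-y\rangle}\big].\tag{5}$$

The contribution of $M$ to $\int H\,d\kappa$ is therefore $2^{-m/2}\mathbb E[\varphi_{\mathbf j}(g)|\hat\rho(\omega)|^2]$. The Cramér–Indritz inequality [8] states that $|\mathrm{He}_j(y)|\le\sqrt{j!}\,e^{y^2/4}$. Also, $e^{y^2/4}/\sqrt2$ is the density of $\mathcal N(0,2)$ with respect to $\mathcal N(0,1)$. Applying both facts to each $Z$-factor bounds this contribution in absolute value by $M(v^+)$.

For the contribution of $V$, the binomial theorem gives
$$u_{\mathbf j}(t+t')=\sum_{\alpha\le\mathbf j}c_\alpha\,u_\alpha(t)\,u_{\mathbf j-\alpha}(t'),\qquad c_\alpha=\prod_l\binom{j_l}{\alpha_l}\binom{2j_l}{2\alpha_l}^{-1/2}\le1,$$
where the inequality follows from Vandermonde's identity. By (5) and Bessel's inequality, for every $x$,
$$\sum_\alpha\Big|\int u_\alpha(t(x,y))\,d\rho(y)\Big|^2\le M(v).$$
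The Cauchy–Schwarz inequality now gives, for all $x,x'$,
$$\Big|\iint H\big(t(x,y)+t(x',y')\big)\,d\rho(y)\,d\rho(y')\Big|\le M(v).$$
Integrating against $\pi$ proves (4).

*Step 2: expansion of one draw.* Let $0\le y\le1$, $z=ye^{-y}$ and $\tau_j=j^{j-1}/j!$. Lagrange inversion [4] gives
$$y=\sum_{j\ge1}\tau_jz^j,\qquad e^{-py}=1-p\sum_{j\ge1}\frac{(j-p)^{j-1}}{j!}z^j.$$
Thus $e^{-py}=1-py+\sum_{j\ge2}\beta_jz^j$, where
$$0\le\beta_j=p\,\frac{j^{j-1}-(j-p)^{j-1}}{j!}\le p^2\tau_j.$$

Take $y=at_s$ and average over $s$ with weights $w_s$. With $S=a\langle w,t\rangle=\sum_{s,j}w_s\tau_jh_jZ_{s,j}$, we obtain
$$e^{-\langle w,t\rangle/k}=\sum_sw_sY_s+\sum_{l\ge2}\frac{(-pS)^l}{l!}-\sum_s\sum_{j\ge2}w_s\beta_jh_jZ_{s,j}.\tag{6}$$
Since $4^{-j}\binom{2j}j\le(\pi j)^{-1/2}$,
$$\sum_{j\ge1}\tau_jh_j=\sum_{j\ge1}\frac{\sqrt2}{j}\Big(4^{-j}\binom{2j}j\Big)^{1/2}\le\sqrt2\,\pi^{-1/4}\sum_{j\ge1}j^{-5/4}<5.$$
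So the last two sums in (6) expand into products of $Z$-factors, each of order at least 2. Their coefficients have total absolute value at most $e^{5p}-1-5p+5p^2\le25p^2$.

*Step 3: expansion of $k$ draws.* Raise (6) to the power $k$. The part $(\sum_sw_sY_s)^k$ equals $\mathbb Ee^{-\langle\hat w_k,t\rangle}$. The remaining terms have total absolute coefficient at most
$$(1+25p^2)^k-1\le50kp^2=\frac{200N^2}{\delta^2k}.$$

Consider a remaining term of order at most $N$. Its vectors $v$ and $v^+$ have at most $k+N$ nonzero entries. Each of the $k$ copies of (6) contributes weight at least $\min(1/k,2a)=1/k$. Hence
$$1\le\|v\|_1\le\|v^+\|_1\le1+2aN=1+\delta.$$
Integrate against $\kappa$, using (4) for these terms and (3) for terms of order above $N$. □

## C. Proofs of Technical Results in Section 5

**Proof of Proposition 4.** Take $A$ so large that $K\sqrt A\ge r$, and let $N=\lceil(72K)^2A\rceil$. On real polynomials of degree at most $N$, define $\mathcal L(Q)=Q(-i\partial)P(0)$. This functional is real because $P$ is real and even.

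A univariate polynomial of degree at most $N$ that is bounded by 1 on $[-1,1]$ has coefficients at most $3^N$ in absolute value. So if $|Q|\le1$ on $\Omega$, each homogeneous part of $Q$ is bounded by $3^N$ on $\Omega$. Admissibility gives
$$|\mathcal L(Q)|\le3^N\sum_{j\le N}(K\sqrt A/r)^j\le\Theta:=(6K\sqrt A/r)^N.$$
By the Hahn–Banach and Riesz theorems, $\mathcal L$ is integration against a signed measure $\rho_0$ on $\Omega$ with total variation at most $\Theta$. Its total mass is $P(0)=0$. The Taylor series of $\hat\rho_0$ and $P$ agree through degree $N$.

Let $\|w\|_1\le2$. For $x\in[-1,1]^D$, the Gaussian variable $\langle\omega,x\rangle$ has variance at most 2, so
$$\frac{\|\langle\cdot,x\rangle^j\|_w}{j!}\le\frac{(2j)^{j/2}}{j!}\le\Big(\frac4{\sqrt j}\Big)^j.\tag{7}$$
For $j>N$, the degree-$j$ part of $\hat\rho_0$ therefore has norm at most
$$\Theta(4r/\sqrt j)^j\le(24K\sqrt{A/j})^j\le3^{-j}.$$

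Let $P_j$ be the degree-$j$ part of $P$, and let $\phi$ be real with $\|\phi\|_w=1$. Then $\mathbb E[\phi P_j]=Q(\partial)P(0)$ for $Q(x)=\mathbb E[\phi(\omega)\langle\omega,x\rangle^j]/j!$. By (7) and admissibility, $\|P_j\|_w\le(4K\sqrt{A/j})^j\le3^{-j}$. Summing over $j>N$ gives
$$\|\hat\rho_0-P\|_w\le3^{-N}\le e^{-A}.$$

Finally, put $\beta=e^{-A}/(1+16\lambda)$ and $\xi=\beta/\Theta\ge A^{-CA}$. Form $\mu$ and $\nu$ from $\xi\rho_0^+$ and $\xi\rho_0^-$ by placing the remaining mass at the origin. Then $\mu-\nu=\xi\rho_0$, which proves the first claim. Each distribution has mass at most $\beta$ away from the origin, and $|f_w(x)-f_w(0)|^2\le2M(w)$. Hence $V(w)\le16\beta M(w)$, which proves the second. □

The constructions need two lemmas. From here on, $g$ is a scalar standard normal.

**Lemma 2 (Products).** *Let $\psi$ be a finite real cosine sum with $\psi(0)=1$. There is $K_\psi$ such that, for all $D$ and $y\in\mathbb C$, the function $P(\omega)=\prod_s\psi(\sqrt y\,\omega_s)$ satisfies*
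$$|Q(\partial)P(0)|\le(K_\psi\sqrt{|y|})^j\|Q\|$$
*for every real homogeneous $Q$ of degree $j\ge0$.*

**Proof.** The function $\psi$ is the Fourier transform of $\theta=(1+b)\theta_1-b\theta_2$, where $b\ge0$ and $\theta_1,\theta_2$ are probability measures on some interval $[-\tau,\tau]$. Thus $Q(\partial)P(0)=(i\sqrt y)^j\int Q\,d\theta^{\otimes D}$.

Each monomial of $Q$ involves at most $j$ variables. So $u\mapsto\int Q\,d((1-u)\theta_1+u\theta_2)^{\otimes D}$ is a polynomial of degree at most $j$. It is bounded by $\tau^j\|Q\|$ on $[0,1]$. By Chebyshev's growth bound, its absolute value at $u=-b$ is at most $((2+4b)\tau)^j\|Q\|$. □

**Lemma 3 (Contraction on a Sector).** *Let $\psi(v)=(11-2\cos(\sqrt2\,v))/9$. There is an absolute $c>0$ such that, whenever $|\arg y|\le3\pi/16$ and $x=\operatorname{Re}y$,*
$$e^{-4x/9}\,\mathbb E|\psi(\sqrt y\,g)|^2\le\exp\Big(-\frac{cx^2}{1+x}\Big).$$

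**Proof.** We have $\mathbb E\cos(\sqrt{2y}\,g)=e^{-y}$ and $\mathbb E|\cos(\sqrt{2y}\,g)|^2=e^{-2x}\cosh(2|y|)$. Hence
$$81\,\mathbb E|\psi(\sqrt y\,g)|^2=121-44e^{-x}\cos(\operatorname{Im}y)+4e^{-2x}\cosh(2|y|).$$
Since $\tan^2(3\pi/16)<0.45$, the right side is at most
$$U(x)=121-44e^{-x}(1-0.225x^2)+2e^{b_-x}+2e^{-b_+x},\qquad b_\pm=2\sqrt{1.45}\pm2.$$
Here $0<b_-<4/9$, $b_+>1$ and $2b_-^2+2b_+^2=39.2$. Also $U(0)=81$ and $U'(0)=36$. Using $15-2b_-^2>9.9$ and $1+x^2\le e^{13x/9}$, we get
$$\begin{aligned}U''(x)&=e^{-x}(9.9x^2-39.6x-24.2)+2b_-^2e^{b_-x}+2b_+^2e^{-b_+x}\\&\le(15-2b_-^2)(1+x^2)e^{-x}+2b_-^2e^{4x/9}\le15e^{4x/9}.\end{aligned}$$

The function $81e^{4x/9}$ has the same value and slope as $U$ at 0, and its second derivative is $16e^{4x/9}$. So the ratio $U(x)/(81e^{4x/9})$ is below 1 for all $x>0$, and at most $1-cx^2$ near 0. It decays exponentially at infinity because $b_-<4/9$. These three facts give the claim. □

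**Proof of Proposition 5(I).** Let $\psi(v)=(1-\sin^4v)^m$ and $q(y)=\mathbb E\psi(\sqrt y\,g)^2$. For $0\le y\le1$,
$$q(y)\le1-\mathbb E\sin^4(\sqrt y\,g)\le e^{-c_0y^2}.$$
For $y\ge1$, the density of $\sqrt y\,g$ modulo $\pi$ is bounded by an absolute constant. So we can fix an absolute integer $m$ with $q(y)\le1/4$ for all $y\ge1$. Define
$$P(\omega)=\prod_s\psi(\sqrt A\,\omega_s)-\prod_s\big[\psi(\sqrt A\,\omega_s)\cos^2(\sqrt A\,\omega_s)\big].$$
By Lemma 2, $P$ is $(K,A)$-admissible for an absolute $K$.

On $\mathbb R^D$, $P$ lies between 0 and the first product. If $\|w\|_1\ge1$ and $\|w\|_0\le d$, then $\|w\|_2^2\ge1/d$, and
$$\|P\|_w^2\le\prod_sq(Aw_s)\le\max\{1/4,\ e^{-c_0A^2/d}\}.$$
This is at most $(1-\eta)^2$ when $d\le c_0A^2/(4\eta)$.

At $\bar w$, as $D\to\infty$ with $A$ fixed,
$$\mathbb EP=(1+O(D^{-2}))^D-(1-A/D+O(D^{-2}))^D\to1-e^{-A}.$$
Hence $\|P\|_{\bar w}\ge1-2e^{-A}$ for large $D$. □

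**Proof of Proposition 5(II).** Take $\psi$ from Lemma 3. The function $\chi(\zeta)=\big(\frac{1+\zeta}{1-\zeta}\big)^{3/8}$ maps the unit disc into the sector $|\arg y|<3\pi/16$. Put
$$\Psi_\zeta(\omega)=e^{-2A\chi(\zeta)/9}\prod_s\psi\big(\sqrt{A\chi(\zeta)}\,\omega_s\big).$$
This is holomorphic in $\zeta$ and is entire and even in $\omega$. For real $\omega$, its Taylor coefficients $[\zeta^j]\Psi_\zeta$ are real.

Let $J=\lfloor A/20\rfloor$ and $\zeta_\theta=(1-1/J)e^{i\theta}$. Let $\mathcal F_J(\theta)=\frac{\sin^2(J\theta/2)}{2\pi J\sin^2(\theta/2)}$ be the Fejér probability density on $[-\pi,\pi]$. Define
$$P_0=\int_{-\pi}^{\pi}\Psi_{\zeta_\theta}\,\mathcal F_J(\theta)\,d\theta=\sum_{j<J}\Big(1-\frac jJ\Big)\Big(1-\frac1J\Big)^j[\zeta^j]\Psi_\zeta,\qquad P=P_0-P_0(0).$$

*Admissibility.* On $|\zeta|=1/2$ we have $|\chi|\le2$ and $\operatorname{Re}\chi\ge3^{-3/8}\cos(3\pi/16)>1/2$. Apply Cauchy's estimate on this circle to the sum defining $P_0$. By Lemma 2, for homogeneous $Q$ of degree $j\ge0$,
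$$|Q(\partial)P_0(0)|\le2^Je^{-A/9}(K_\psi\sqrt{2A})^j\|Q\|\le e^{-A/20}(K_\psi\sqrt{2A})^j\|Q\|.$$
So $P$ is admissible with an absolute $K$, and $|P_0(0)|\le e^{-A/20}$.

*Dense weights.* At $\bar w$, as $D\to\infty$ with $A$ fixed,
$$\mathbb E\Psi_\zeta=e^{-2A\chi/9}\Big(\frac{11-2e^{-A\chi/D}}9\Big)^D\to1$$
uniformly on $|\zeta|=1-1/J$. Hence $\|P\|_{\bar w}\ge1-2e^{-A/20}$ for large $D$.

*Sparse weights.* Let $w\in\Delta$ with $\|w\|_0\le d$, and put $X=A\operatorname{Re}\chi(\zeta)$. Since $\sum_sw_s=1$, the squared modulus of the prefactor of $\Psi_\zeta$ is $\prod_se^{-4Xw_s/9}$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\|\Psi_\zeta\|_w^2\le\exp\Big(-c\sum_s\frac{(Xw_s)^2}{1+Xw_s}\Big)\le\exp\Big(-\frac{cX^2}{d+X}\Big)\le1.\tag{8}$$

Since $\mathcal F_J(\theta)\le\pi/(2J\theta^2)$, the arc $|\theta|\le40/J$ has Fejér mass at least $9/10$. On this arc, $|1-\zeta_\theta|\le41/J$ and $|1+\zeta_\theta|\ge1$ for large $A$. Thus
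$$X\ge A\,(J/41)^{3/8}\cos(3\pi/16)\ge c'A^{11/8}.$$
If $d\le c''A^{11/4}/\eta$ for a small absolute $c''$, and $A$ is large, then (8) gives $\|\Psi_{\zeta_\theta}\|_w\le e^{-4\eta}$ on the arc. By Minkowski's inequality,
$$\|P_0\|_w\le\tfrac1{10}+\tfrac9{10}e^{-4\eta}\le1-\eta\qquad(0<\eta\le1/2).$$
Therefore $\|P\|_w\le1-\eta+e^{-A/20}$. □
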